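# Superoptimal estimates for a bounded errors-in-variables model with several right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the closed form solution of Chandrasekaran, Golub, Gu, and Sayed to $d$ right-hand sides that share one perturbation $\delta A$, with $\|\delta A\|_2\le\eta<\sigma_{\min}(A)$. At most $d$ scalar secular problems, each followed by a deflation, minimize the largest singular value of the residual. Under a gap condition, which holds for almost all data, they minimize all its singular values in lexicographic order, and the optimal residual is unique. Without the condition the lexicographic problem is NP-hard.

**Key words.** least-squares estimation, errors-in-variables, superoptimal approximation, secular equation

**AMS subject classifications.** 15A18, 65F20, 65K10

## 1. Introduction

Total least-squares (TLS) corrects the coefficient matrix of an inconsistent linear system without regard to how accurately that matrix is known. Chandrasekaran, Golub, Gu, and Sayed [1] proposed instead to minimize $\|(A+\delta A)x-b\|_2$ over $x$ and over $\|\delta A\|_2\le\eta$. Their Theorem 4.2 assumes $\eta<\sigma_{\min}(A)$ and a nondegeneracy condition on $b$. It gives $x=(A^TA-\alpha I)^{-1}A^Tb$, with $\alpha$ the root of a secular equation, apart from one exceptional case that it also resolves. The degenerate problem was later solved in [2], and other norms were considered in [3]. These works treat one right-hand side.

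When several responses are observed through the same matrix, one correction must serve all of them, so the columns cannot be fitted separately. TLS handles this situation with a single SVD [4]. We know of no corresponding solution for the bounded model. The bound becomes a nonconvex matrix inequality, and methods for a fixed number of quadratic constraints, such as [5], are not polynomial as the number of responses grows.

In this paper the residual is a matrix. We minimize its largest singular value, then the second largest among the minimizers, and so on. Keeping the assumption $\eta<\sigma_{\min}(A)$, we solve this problem in closed form whenever a singular value gap is present at each step. This is the case for almost all data. No nondegeneracy condition on the right-hand sides is needed, and for one right-hand side the gap is not needed either, so that Theorem 4.2 of [1] is recovered. We also show that the problem is NP-hard when the gap condition is dropped.

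The criterion is Young's *superoptimality* [6], and the plan of finding a vector on which all optimal solutions agree and then removing it comes from [6, 7]. For affine families of matrices the criterion was studied by Ziętak [8]. Those problems have convex feasible sets, while ours is a nonconvex problem on a set of subspaces. Our formula for the first singular value is a relative of Yuan's lemma [9] and of the description of higher-rank numerical ranges in [10]. Deflation by an isotropic eigenvector is familiar from the Hamiltonian Schur form [11]. The main contribution here is the treatment of the remaining singular values.

We first replace the perturbation by a subspace. We then show that each secular problem fixes one singular triplet of the residual and leaves a smaller problem of the same kind. The result is collected in section 4.8.

## 2. Problem statement

Let $A\in\mathbb R^{m\times n}$ with $m\ge n$, let $B\in\mathbb R^{m\times d}$, and assume
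$$0<\eta<\sigma_n(A).\tag{2.1}$$
Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are in nonincreasing order, and $\sigma_i=0$ beyond the rank. Norms are Euclidean or spectral, and $P_{\mathcal Q}$ is the orthogonal projector onto a subspace $\mathcal Q$.

**Problem 1.** *Determine $X\in\mathbb R^{n\times d}$ and $\delta A$, with $\|\delta A\|\le\eta$, such that the residual*
$$R=B-(A+\delta A)X$$
*makes $(\sigma_1(R),\dots,\sigma_d(R))$ lexicographically smallest.*

We call such a pair, and its residual, *superoptimal*. For $d=1$ this is the problem of [1]. Without (2.1) a minimum need not exist, as $A=(1,0)^T$, $B=(0,1)^T$, $\eta=1$ shows.

### 2.1. Choice of the criterion

Ordinary least-squares minimizes all singular values of the residual at once. With a bounded correction this is no longer possible, since a correction spent on one response is unavailable to another. Minimizing $\|R\|$ protects the worst combination of responses, but it can leave the others needlessly large. Problem 1 removes that freedom. Both effects appear in an example in section 4.6.

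## 3. An equivalent minimization problem

Put
$$H=AA^T-\eta^2I,\qquad K=BB^T.$$
By (2.1), $H$ has $n$ positive and $m-n$ negative eigenvalues. Call a subspace $\mathcal Q\subseteq\mathbb R^m$ *admissible* if it has dimension $m-n$ and $z^THz\le0$ on $\mathcal Q$. The inequality is equivalent to $\|P_{\mathcal Q}A\|\le\eta$.

**Lemma 3.1.** *Superoptimal pairs exist. Their residuals are the matrices $P_{\mathcal Q}B$ whose singular values are lexicographically smallest over admissible $\mathcal Q$. For admissible $\mathcal Q$, the residual $P_{\mathcal Q}B$ is attained by*
$$\delta A=-P_{\mathcal Q}A,\qquad X=(A+\delta A)^\dagger B.\tag{3.1}$$

*Proof.* If $\|\delta A\|\le\eta$, then $A+\delta A$ has rank $n$. The space $\mathcal Q=\operatorname{range}(A+\delta A)^\perp$ is admissible because $P_{\mathcal Q}A=-P_{\mathcal Q}\delta A$. The least-squares choice of $X$ has residual $P_{\mathcal Q}B$. Any other choice adds a nonzero positive semidefinite matrix to $R^TR$, and so is lexicographically worse.

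Conversely, for admissible $\mathcal Q$ the perturbation (3.1) has norm at most $\eta$. Thus $A+\delta A$ has rank $n$, and its range is $\mathcal Q^\perp$. Finally, the admissible subspaces form a nonempty compact set, on which the singular values can be minimized successively. ∎

A subspace that gives a superoptimal residual is also called superoptimal.

### 3.1. The fundamental assumption

The nondegeneracy condition of [1] extends naturally to
$$\eta\|x\|<\|Ax-Bv\|\qquad\text{for all }x\text{ and all }v\ne0.\tag{3.2}$$
It forces every residual to have rank $d$, since $Rv=0$ gives $\|AXv-Bv\|\le\eta\|Xv\|$. We use (3.2) only for the uniqueness of $X$ and for an explicit formula.

## 4. Solving the minimization problem

### 4.1. The secular function

For $m>n$ and $\tau\ge0$ define
$$\varphi(\tau)=\lambda_{n+1}(K+\tau H)=\sigma_{n+1}^2\big([\sqrt\tau A\ \ B]\big)-\tau\eta^2.\tag{4.1}$$
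The matrix on the right is that of a scaled TLS problem [12]. We have $\varphi(0)\ge0$ and, by Weyl's inequality, $\varphi(\tau)\le\|B\|^2-\tau\eta^2$. Hence $\varphi$ has a maximum, which we write as $\gamma^2$ with $\gamma\ge0$. For $m=n$ we set $\gamma=0$.

Fix a maximizer $\tau$, and put
$$F(t)=K+tH-\gamma^2I,\qquad \mathcal E=\ker F(\tau).$$
For every $t\ge0$, the matrix $F(t)$ has at most $n$ positive eigenvalues. A *pivot* is a unit vector $q\in\mathcal E$ with
$$q^THq\le0,\qquad \tau\,q^THq=0.\tag{4.2}$$
A pivot satisfies $q^TKq=\gamma^2$. The *gap condition* is
$$\sigma_n\big([\sqrt\tau A\ \ B]\big)>\sigma_{n+1}\big([\sqrt\tau A\ \ B]\big).\tag{4.3}$$
It says that $F(\tau)$ has exactly $n$ positive eigenvalues.

**Lemma 4.1.** *A pivot exists at every maximizer.*

*Proof.* By first-order perturbation theory [13, Ch. II], the eigenvalues of $F(\tau+\epsilon)$ that tend to zero are $\epsilon\mu_i+o(\epsilon)$, where the $\mu_i$ are the eigenvalues of the compression of $H$ to $\mathcal E$. One of these eigenvalues is $\varphi(\tau+\epsilon)-\gamma^2$. The compression is therefore not positive definite. If $\tau>0$, we may take $\epsilon<0$, so it is not negative definite either. This gives (4.2). ∎

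**Lemma 4.2.** *Every admissible $\mathcal Q$ satisfies $\|P_{\mathcal Q}B\|\ge\gamma$. If equality holds, then $\mathcal Q$ contains a pivot. If equality and (4.3) both hold, then $\mathcal Q$ contains every pivot.*

*Proof.* Take orthonormal eigenvectors for the $n+1$ largest eigenvalues of $F(\tau)$, all of which are nonnegative. Their span meets $\mathcal Q$ in a unit vector $z$, and
$$0\le z^TF(\tau)z=(z^TKz-\gamma^2)+\tau z^THz.$$
Since $z^THz\le0$, we obtain $\|P_{\mathcal Q}B\|^2\ge z^TKz\ge\gamma^2$.

If $\|P_{\mathcal Q}B\|=\gamma$, both terms on the right are nonpositive, so both vanish. Then $z^TF(\tau)z=0$, which places $z$ in $\mathcal E$, and $z$ is a pivot.

In that case $F(\tau)$ is nonpositive on $\mathcal Q$, and hence on $\mathcal Q+\mathcal E$. Under (4.3), such a subspace has dimension at most $m-n$. Thus $\mathcal E\subseteq\mathcal Q$. ∎

### 4.2. Deflation

Suppose that $m>n\ge1$ and $\gamma>0$, and let $q$ be a pivot. The vector $v=B^Tq/\gamma$ has unit length. Complete it to an orthogonal matrix $W=[v\ \ W_2]$. There are two cases.

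**I. The case $q^THq=0$.** The vector $Hq$ is nonzero and orthogonal to $q$. Define the unit vectors
$$x=A^Tq/\eta,\qquad y=Hq/\|Hq\|,$$
and put $a=\|Hq\|/\eta>0$ and $\beta=-\tau\eta a/\gamma$. From the definition of $H$ and from $F(\tau)q=0$ we get
$$Ax=\eta q+ay,\qquad Bv=\gamma q+\beta y.$$
With orthogonal matrices $U=[q\ \ y\ \ U_2]$ and $V=[x\ \ V_2]$, it follows that
$$U^TAV=\begin{bmatrix}\eta&0\\a&*\\0&A'\end{bmatrix},\qquad U^TBW=\begin{bmatrix}\gamma&0\\\beta&*\\0&B'\end{bmatrix}.\tag{4.4}$$
The reduced data $(A',B')$ have dimensions $(m',n',d')=(m-2,n-1,d-1)$.

**II. The case $q^THq<0$.** Here $\tau=0$, so $Bv=\gamma q$. Also $\gamma=\sigma_{n+1}(B)$, so this case requires $d>n$. The vector $\xi=A^Tq$ has $\|\xi\|<\eta$. With $U=[q\ \ U_2]$ orthogonal and $S=(I-\xi\xi^T/\eta^2)^{1/2}$, define $A'$ and $B'$ by
$$U^TA=\begin{bmatrix}\xi^T\\A'S\end{bmatrix},\qquad U^TBW=\begin{bmatrix}\gamma&0\\0&B'\end{bmatrix}.\tag{4.5}$$
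The dimensions are now $(m',n',d')=(m-1,n,d-1)$.

Primes will denote quantities that belong to the reduced data, with the same $\eta$.

**Lemma 4.3.** *In both cases $A'$ satisfies (2.1), vacuously if $n'=0$, and $\gamma'\le\gamma$. The admissible subspaces containing $q$ are exactly*
$$\mathcal Q=\operatorname{span}(q)\oplus U_2\mathcal Q',\qquad \mathcal Q'\text{ admissible for }A'.\tag{4.6}$$
*For these subspaces,*
$$P_{\mathcal Q}B=\gamma\,qv^T+U_2(P_{\mathcal Q'}B')W_2^T.\tag{4.7}$$

*Proof.* In both cases $K'=U_2^TKU_2$. Write $G(t)=K'+tH'-\gamma^2I$.

In case I, $H'=U_2^THU_2$. The first columns of $U^THU$ and $U^TF(t)U$ are
$$(0,\ \eta a,\ 0)^T\qquad\text{and}\qquad(0,\ (t-\tau)\eta a,\ 0)^T.$$
Use the first row and column to clear the second. This leaves the trailing block unchanged and gives the congruences
$$H\sim\begin{bmatrix}0&1\\1&0\end{bmatrix}\oplus H',\qquad F(t)\sim\begin{bmatrix}0&1\\1&0\end{bmatrix}\oplus G(t)\quad(t\ne\tau).$$
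If $H$ is nonpositive on a subspace containing $q$, then $q^THq=0$ forces that subspace to be orthogonal to $Hq$, hence to $y$. Since also $q^THU_2=0$, we obtain (4.6).

In case II, put $h=q^THq=\|\xi\|^2-\eta^2<0$. The identity $S^{-2}=I-\xi\xi^T/h$ gives
$$H'=U_2^THU_2-h^{-1}U_2^THqq^THU_2.$$
Thus $H'$ is the Schur complement of $h$ in $U^THU$, which proves (4.6). Since $Kq=\gamma^2q$, we also have
$$H\sim[h]\oplus H',\qquad F(t)\sim[th]\oplus G(t)\quad(t>0).$$

In either case $H'$ has $n'$ positive eigenvalues, which is (2.1) for $A'$. Moreover, $G(t)$ has at most $n'$ positive eigenvalues for all $t\ge0$ other than $\tau$, and by continuity for $t=\tau$ as well. Hence $\gamma'\le\gamma$. Formula (4.7) follows from (4.4)–(4.6). ∎

### 4.3. Termination

We repeat the deflation until $n=0$, $m=n$, or $\gamma=0$. Each step removes a column of $B$, so there are at most $d$ steps.

**Lemma 4.4.** *In each terminal case there is an explicit admissible $\mathcal Q$ with $\|P_{\mathcal Q}B\|=\gamma$, and the superoptimal residual is unique.*

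*Proof.* If $n=0$, the only admissible subspace is $\mathbb R^m$, and $\gamma=\|B\|$. If $m=n$, it is $\{0\}$.

Otherwise $\gamma=0$. Let $\nu$ be the number of positive eigenvalues of the compression of $H$ to $\ker B^T$, and let $\mathcal N$ be the span of their eigenvectors. For small $t>0$, a Schur complement shows that $K+tH$ is positive definite on $\operatorname{range}(B)\oplus\mathcal N$. Hence $\operatorname{rank}B+\nu\le n$, and the compression has at least $m-n$ nonpositive eigenvalues. Eigenvectors for its $m-n$ smallest eigenvalues span an admissible $\mathcal Q$ with $P_{\mathcal Q}B=0$. ∎

A *run* is a sequence of deflations, with any choice of maximizers and pivots, continued to a terminal case. It returns the subspace assembled from Lemma 4.4 and (4.6). The run is *regular* if (4.3) holds for the current data at each deflation.

### 4.4. Optimality and uniqueness

**Lemma 4.5.**

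1. *Every run returns an admissible $\mathcal Q$ with $\|P_{\mathcal Q}B\|=\gamma$.*
2. *Every superoptimal residual is returned by some run.*
3. *If a run is regular, then every superoptimal subspace contains its pivots, expressed in the original coordinates, and has the residual that it returns.*

*Proof.* We use induction on $d$, with Lemma 4.4 covering the terminal cases. The two terms in (4.7) have orthogonal row spaces and orthogonal column spaces. The singular values of $P_{\mathcal Q}B$ are therefore $\gamma$ together with those of $P_{\mathcal Q'}B'$. Since $\gamma'\le\gamma$, part 1 follows.

Let $\mathcal Q_*$ be superoptimal. By part 1 and Lemma 4.2, $\|P_{\mathcal Q_*}B\|=\gamma$, and $\mathcal Q_*$ contains a pivot. Deflate with any pivot that it contains, obtaining $\mathcal Q'_*$.

Every admissible $\mathcal Q'$ with $\|P_{\mathcal Q'}B'\|\le\gamma$ gives the ordered list
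$$\big(\gamma,\ \sigma_1(P_{\mathcal Q'}B'),\ \dots,\ \sigma_{d-1}(P_{\mathcal Q'}B')\big).$$
These subspaces include $\mathcal Q'_*$. As $\gamma'\le\gamma$, they also include all superoptimal subspaces of the reduced problem. Consequently $\mathcal Q'_*$ is superoptimal for $(A',B')$, and part 2 follows by induction.

For a regular run, Lemma 4.2 shows that $\mathcal Q_*$ contains the first pivot of that run. The same induction, with (4.7), proves part 3. ∎

Suppose now that $d\le n$ and (3.2) holds. Only case I can occur. Because the residual has rank $d$, there are exactly $d$ steps. Express their vectors in the original coordinates, and collect them as the columns of $Q_1,Y_1,V_1,W_1$, corresponding to $q,y,x,v$. These matrices have orthonormal columns, $Q_1^TY_1=0$, and $W_1$ is square. Repeated use of (4.4) gives
$$A^TQ_1=\eta V_1,\qquad AV_1=\eta Q_1+Y_1T_A,\qquad BW_1=Q_1\Gamma+Y_1T_B.$$
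Here $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_d)$ holds the successive values of $\gamma$. The matrices $T_A,T_B$ are upper triangular, and $T_A$ has a positive diagonal. Since $Y_1$ is orthogonal to $\mathcal Q$, the estimate (3.1) and its residual are
$$X=V_1T_A^{-1}T_BW_1^T,\qquad R=Q_1\Gamma W_1^T.\tag{4.8}$$
The perturbation $-\eta Q_1V_1^T$, which has rank $d$, gives the same residual with this $X$.

**Lemma 4.6.** *If some run is regular and (3.2) holds, then the superoptimal $X$ is unique.*

*Proof.* Let $(X_*,\delta A_*)$ be superoptimal, with subspace $\mathcal Q_*$. Its residual is that of the run.

If $d\le n$, then $\mathcal Q_*$ contains the columns of $Q_1$, so $\delta A_*^TQ_1=-\eta V_1$. As $\|\delta A_*\|\le\eta$, this forces $\delta A_*V_1=-\eta Q_1$. With $X$ from (4.8),
$$(A+\delta A_*)X=B-R=(A+\delta A_*)X_*.$$
Full column rank gives $X_*=X$.

If $d>n$, both kinds of step preserve $d\ge n$. Since $R$ has full column rank, the run must therefore end with $n=0$. The terminal subspace is then unique, so $\mathcal Q_*=\mathcal Q$. The matrix $\Delta=\eta^2I-A^TP_{\mathcal Q}A$ equals $V_2\Delta'V_2^T$ in case I and $S\Delta'S$ in case II. Working back from the terminal case gives $\Delta=0$. Thus $P_{\mathcal Q}\delta A_*=-P_{\mathcal Q}A$ is already $\eta$ times an isometry, and the norm bound forces $\delta A_*=-P_{\mathcal Q}A$. This determines $X_*$. ∎

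### 4.5. How often the gap condition holds

The data of later steps depend on earlier maximizations, so their genericity needs proof.

**Lemma 4.7.** *Fix $m,n,d,\eta$. The set $\mathcal S(m,n,d)$ of pairs $(A,B)$ that satisfy (2.1) and admit an irregular run has Lebesgue measure zero.*

*Proof.* We use induction on $d$. The set is empty for $d=0$, $n=0$, or $m=n$. It is invariant under orthogonal changes of basis.

Suppose first that (4.3) fails at the first step. If $\tau=0$, then $B$ has a repeated positive singular value, which happens on a null set. If $\tau>0$, then $C=[\sqrt\tau A\ \ B]$ has $\sigma_n(C)=\sigma_{n+1}(C)>0$. Such matrices form a semialgebraic set of codimension at least two. Indeed, the thin SVD has $m(n+d)$ parameters, the equality removes one, and rotating the two singular pairs together leaves $C$ unchanged. Allowing $\tau$ to vary adds at most one dimension, so the corresponding pairs $(A,B)$ form a null set.

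Suppose next that the failure occurs later. Then $(A',B')\in\mathcal S(m',n',d')$, which is a null set by induction. On finitely many charts, the complementary bases $U_2,V_2,W_2$ can be chosen smoothly. Formulas (4.4) and (4.5) then express $(A,B)$ as a smooth function of $(A',B')$ and some further parameters.

In case I, the further parameters are the orthonormal pair $(q,y)$, the unit vectors $x,v$, the scalars $\gamma,a,\beta$, and the two starred rows. The total count is
$$(2m-3)+(n+d-2)+3+(n+d-2)+(m-2)(n+d-2)=m(n+d).$$
In case II they are $q,v,\xi,\gamma$, and the total is
$$(m-1)+(d-1)+n+1+(m-1)(n+d-1)=m(n+d).$$
In both cases the parameter values with $(A',B')\in\mathcal S(m',n',d')$ form a null set. A smooth map between manifolds of equal dimension takes null sets to null sets. ∎

### 4.6. Multiple singular values

We begin with an example. Let
$$A=\begin{bmatrix}20&0\\0&13\\0&0\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0&0\\0&0\\13&0\\0&10\end{bmatrix},\qquad\eta=12.$$
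Then
$$\varphi(\tau)=\max\{\min(400\tau,100),\ \min(169\tau,169)\}-144\tau.$$
This function has two local maxima, $64$ at $\tau=1/4$ and $25$ at $\tau=1$. At $\tau=1/4$ the gap condition fails, and there are two pivots up to sign. Both leave $A'=(13,0)^T$ and $B'=(0,13)^T$, so the superoptimal singular values are $(8,5)$.

This solution tilts the first column of $A$ toward the second column of $B$, and the second column of $A$ toward the first column of $B$. Reducing the latter tilt gives any pair $(8,s)$ with $5\le s\le8$, all optimal in the spectral norm. The opposite pairing gives $(52/5,\,50/13)$. Thus no solution minimizes both singular values.

Here the choice of pivot was harmless. In general, successive choices can encode a combinatorial problem.

**Lemma 4.8.** *For rational data satisfying (2.1), it is NP-hard to decide whether a superoptimal residual has $\sigma_n(R)^2$ at most a given rational number. This holds even for $A=[I_n\ \ I_n]^T$ and $\eta=1$.*

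*Proof.* We reduce from Partition [14]: given positive integers $c_1,\dots,c_r$, decide whether $\sum s_ic_i=0$ for some signs $s_i$. Let $n=r+1$, and index the coordinates of $\mathbb R^n$ by $0,\dots,r$. For $z=(z_1,z_2)\in\mathbb R^{2n}$, put $p=z_1+z_2$ and $\tilde p=z_1-z_2$. Then
$$z^THz=\tfrac12(\|p\|^2-\|\tilde p\|^2),\qquad\|z\|^2=\|p\|^2-z^THz.$$

*The data.* Let $c=(0,c_1,\dots,c_r)^T$, $w=(0,1,\dots,1)^T$, and $u=(1,0,\dots,0)^T$. Put
$$Y=\frac{uc^T+wu^T}{2\sum c_i},$$
so that $\|Y\|\le1/2$. Introduce rational coordinates $(e,f)$ by
$$p=(I-YY^T)^{-1}\big((I+YY^T)e+2Yf\big),$$
$$\tilde p=(I-Y^TY)^{-1}\big(2Y^Te+(I+Y^TY)f\big).$$
The SVD of $Y$ splits this map into hyperbolic rotations. It is therefore invertible, and $z^THz=\frac12(\|e\|^2-\|f\|^2)$. The vectors $u$ and $w$ are eigenvectors of $YY^T$, so there are $\theta,\theta'>0$ such that
$$p=0\iff e_0=-\theta\sum_{i\ge1}c_if_i\ \text{ and }\ e_i=-\theta'f_0\ \ (1\le i\le r).\tag{4.9}$$

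Define a rational symmetric matrix $D$ by
$$z^TDz=\tfrac12\Big(2e_0^2-f_0^2+\sum_{j=1}^r j\,(f_j^2-e_j^2)\Big).$$
Take an integer $g>\|D\|+1$ of polynomial length, and a rational $B$ with $BB^T=gI+D$. Such a $B$ can be found in polynomial time. Compute an $LDL^T$ factorization, write each diagonal entry $k/l$ as $kl/l^2$, and use the binary expansion of $kl$ to express it as a sum of $O(1+\log kl)$ squares.

For admissible $\mathcal Q$, the nonzero squared singular values of $P_{\mathcal Q}B$ are $g$ plus the $n$ eigenvalues of the compression of $D$ to $\mathcal Q$.

*The candidates.* For each sign vector $s$, the subspace
$$\mathcal Q_s=\{e_0=0,\ f_i=s_ie_i\ (1\le i\le r)\}$$
is admissible, and $D$ is nonpositive on it. Hence $D$ is nonpositive on every superoptimal subspace.

Let $\mathcal Q$ be any admissible subspace on which $D$ is nonpositive. For $1\le i\le r$, the form $D+iH$ has $n-1$ positive squares, and its kernel is the $(e_i,f_i)$-plane. As in Lemma 4.2, $\mathcal Q$ contains a nonzero vector of this plane on which both $D$ and $H$ vanish. That vector has $f_i=s_ie_i$ for some sign $s_i$. It is $H$-orthogonal to $\mathcal Q$, so $f_i=s_ie_i$ holds throughout $\mathcal Q$.

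These $r$ vectors show that the $r$ largest eigenvalues of the compression of $D$ are zero. Only the last eigenvalue remains to be minimized.

*The last eigenvalue.* On $\mathcal Q$ we have
$$z^TDz+\|z\|^2=\tfrac12e_0^2+\|p\|^2\ge0.$$
The last eigenvalue is thus at least $-1$. Equality holds exactly when $\mathcal Q$ contains a nonzero $z$ with $e_0=0$ and $p=0$. By (4.9), such a vector has $f_0\ne0$ and
$$0=e_0=\theta\theta'f_0\sum s_ic_i.$$
Conversely, if $\sum s_ic_i=0$, then (4.9) with $f_0=1$ and $f_i=s_ie_i$ defines such a vector in $\mathcal Q_s$. Therefore the superoptimal residual has $\sigma_n(R)^2\le g-1$ if and only if the Partition instance is solvable. ∎

### 4.7. Computing the steps

Put $N=n+d$. If $m>N$, a QR factorization of $[A\ \ B]$ reduces the number of rows to $N$. This does not change the optimal singular values, because projecting a residual cannot increase them. Apart from the maximization of $\varphi$, each step then requires one symmetric eigendecomposition and a few matrix products. The total is $O(mN^2+dN^3)$ operations and at most $d$ scalar maximizations.

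Although $\varphi$ need not be unimodal, its global maximum can be located by a level-set test in the manner of Byers [15]. For any level $\ell$, a solution of $\varphi(t)=\ell$ is an eigenvalue of $H^{-1}(\ell I-K)$. The sign of $\varphi-\ell$ is constant between consecutive real eigenvalues. One eigenvalue problem and at most $N+1$ evaluations of $\varphi$ therefore determine $\{t\ge0:\varphi(t)>\ell\}$. Bisection finds $\gamma^2$ to within $\epsilon\|B\|^2$ in $\lceil\log_2(1/\epsilon)\rceil$ tests.

As in [1], the closed form takes each scalar problem as solved exactly. We do not give a rounding-error or bit-complexity analysis of the whole recursion.

### 4.8. Statement of the solution

Lemmas 3.1 and 4.1–4.8 prove the following result.

**Theorem 4.9.** *Let $A\in\mathbb R^{m\times n}$ with $m\ge n$, let $B\in\mathbb R^{m\times d}$, and let $0<\eta<\sigma_n(A)$. Construct $(X,\delta A)$ as follows.*

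- *If $n=0$, $m=n$, or $\max\varphi=0$, take the subspace of Lemma 4.4.*
- *Otherwise maximize*
$$\varphi(\tau)=\sigma_{n+1}^2\big([\sqrt\tau A\ \ B]\big)-\tau\eta^2$$
*over $\tau\ge0$, choose a pivot, deflate by (4.4) or (4.5), and repeat with the reduced data.*
- *Assemble $\mathcal Q$ by (4.6), and set $\delta A=-P_{\mathcal Q}A$ and $X=(A+\delta A)^\dagger B$.*

*There are at most $d$ deflations, and the following statements hold.*

1. *The pair always minimizes $\|R\|_2$, and the minimum is $\gamma$. Every superoptimal residual results from some choice of pivots.*
2. *If the gap condition (4.3) holds at each deflation, then the pair solves Problem 1 and the superoptimal residual is unique. If (3.2) also holds, then $X$ is unique.*
3. *For fixed dimensions and $\eta$, the gap condition holds at each deflation for almost all $(A,B)$ satisfying (2.1).*
4. *If $d\le n$ and (3.2) holds, then $X$ and $R$ are given by (4.8).*
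5. *Without the gap condition, Problem 1 is NP-hard in the sense of Lemma 4.8.*

To compare this with [1], consider a first step with $\tau>0$. By (4.4), the vector $\hat x=Xv$ equals $(\beta/a)x=-(\tau\eta/\gamma)x$, and
$$Bv-A\hat x=(\gamma+\tau\eta^2/\gamma)\,q.$$
Setting $\alpha=\eta^2+\gamma^2/\tau$, we obtain
$$(A^TA-\alpha I)\hat x=A^TBv,\qquad \alpha=\frac{\eta\|A\hat x-Bv\|}{\|\hat x\|}.$$
These are equations (4.4) and (4.1) of [1] for the right-hand side $Bv$.

When $d=1$, part 1 solves the problem with no gap condition. If the optimal residual is nonzero, then $\tau>0$, and interlacing gives
$$\eta^2<\alpha=\sigma_{n+1}^2\big([A\ \ B/\sqrt\tau]\big)\le\sigma_n^2(A).$$
This is the interval found in Theorem 4.2 of [1]. For $d>1$ the parameter can leave that interval: the example of section 4.6 has $\alpha=400$, while $\sigma_n^2(A)=169$.

## 5. Restricted perturbations

Suppose that $A=[A_1\ \ A_2]$ has full column rank and that only $A_2$ may be corrected. Let the columns of $Z$ be an orthonormal basis of $\operatorname{range}(A_1)^\perp$, and assume $0<\eta<\sigma_{\min}(Z^TA_2)$.

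For any candidate, $Z^TR$ is a residual for the data $(Z^TA_2,Z^TB)$, with perturbation $Z^T\delta A_2$. Its singular values do not exceed those of $R$. Conversely, a solution $(X_2,E)$ for these data lifts to
$$\delta A_2=ZE,\qquad X_1=A_1^\dagger(B-A_2X_2),$$
with the same residual singular values. Theorem 4.9, applied to $(Z^TA_2,Z^TB)$, therefore minimizes the spectral norm in the restricted problem. It gives a superoptimal solution whenever that run is regular.

## 6. Conclusion

For $\eta<\sigma_{\min}(A)$ and almost all data, the bounded errors-in-variables model with $d$ right-hand sides has a unique superoptimal residual, obtained from at most $d$ scalar secular problems. The exceptional data are confined to those where two singular values coincide at some step, and they include NP-hard instances. The accuracy of the recursion near such data remains to be analyzed.
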